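\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib,hyperref}
\usepackage{geometry}
\usepackage{enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mhom}{m_{\mathrm{hom}}}
\newcommand{\mprop}{m_{\mathrm{prop}}}
\newcommand{\Sym}{\mathrm{Sym}_d}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{On Mixtures of More Than Three Homoscedastic Gaussian Densities:\\
Seven Modes from Four Components and a Reduction of the General Mode Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Three Gaussian densities with a common covariance matrix produce at most four modes, and such homoscedastic mixtures are usually regarded as the tractable case of the mode-counting problem. We prove two results on larger mixtures. First, four homoscedastic components can produce at least \emph{seven} modes in every dimension $d\ge3$. To our knowledge, the largest number previously obtained was five. Second, the general problem reduces to the homoscedastic one in a higher dimension. For every mixture of $k$ Gaussian densities on $\R^d$, with arbitrary covariance matrices, there is a homoscedastic mixture on $\R^{d(d+3)/2}$ with at most $k+11d^2$ components and at least as many modes. For proportional covariance matrices, dimension $d+1$ suffices. Consequently, the number of modes is polynomially bounded in $k$ in every fixed dimension for homoscedastic mixtures if and only if the same is true for all Gaussian mixtures. The exact maximum for four components remains open.
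\end{abstract}

\section{Introduction}

A cluster in a Gaussian mixture model can be understood either as a component or as a mode of the density. On the real line, $k$ components give at most $k$ modes \citep{cpw2003number}. In higher dimensions the modes can outnumber the components, and the largest possible excess is known in very few cases.

Unequal covariance matrices are the familiar source of extra modes. Two components in $\R^d$ can have $d+1$ modes and no more \citep{ray2012}, and $k$ thin components that cross one another can have $\binom kd+k$ modes for $d\ge2$ \citep{aeh2020}. Homoscedastic components, which share one covariance matrix, cannot cross in this way. Their classical extra mode is a single one, at the center of a regular simplex \citep{cpw2003isotropic,efr2013}.

\citet{okuno2026three} therefore singled out the homoscedastic problem as the more accessible one. They proved that three components have at most eight modes and conjectured the sharp bound four. \citet{okahara2026} proved this conjecture, and they name two directions that remain open: more than three components with a common covariance, and components with different covariances. The present paper gives a result in the first direction and shows that the second is contained in the first.

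For four homoscedastic components in dimension at least three, we construct mixtures with at least seven modes (Theorem~\ref{theo:seven}). The regular tetrahedron with equal weights gives five. Thus the regular simplex, which is extremal for three components, is no longer extremal for four.

We then show that the modes of any Gaussian mixture on $\R^d$ can be reproduced by a homoscedastic mixture on $\R^{d(d+3)/2}$ with at most $11d^2$ additional components (Theorem~\ref{theo:reduction}). Neither cost depends on the number of components or on the conditioning of the covariance matrices. Hence a homoscedastic upper bound valid in all dimensions is also an upper bound for general mixtures, after a shift of the parameters. A similar reduction holds for mixtures whose log-densities are polynomials of bounded degree (Theorem~\ref{theo:polynomial}).

The proofs share one mechanism. We tune a homoscedastic mixture so that, near one point, it has a curved ridge along which it is constant to fourth order. A much smaller perturbation then determines the modes on that ridge. The resulting modes are shallow and close together, so our results concern the extremal count and not typical fitted mixtures.

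Section~\ref{sec:problem} fixes the notation and recalls the known bounds. Section~\ref{sec:main} states and proves the results, and Section~\ref{sec:conclusion} discusses what is left open.

\section{The Homoscedastic and the General Mode Problem}
\label{sec:problem}

A Gaussian mixture with at most $k$ components is a density
\[
f(x)=\sum_{j=1}^k w_j\,\varphi(x;\mu_j,\Sigma_j),\qquad x\in\R^d,
\]
where $w_j\ge0$, $\sum_jw_j=1$, and $\varphi(\cdot\,;\mu,\Sigma)$ is the Gaussian density with mean $\mu$ and positive definite covariance $\Sigma$. A \emph{mode} is a local maximizer of $f$. Let $m(d,k)$ be the largest number of modes of such a density. Let $\mprop(d,k)$ and $\mhom(d,k)$ be the corresponding numbers when the $\Sigma_j$ are proportional and when they are equal. Clearly
\[
\mhom(d,k)\le\mprop(d,k)\le m(d,k).
\]
All three are nondecreasing in $k$. Multiplying $f$ by a Gaussian density in a new variable shows that $\mhom(d,k)$ is also nondecreasing in $d$.

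\subsection{Existing lower bounds}

Duistermaat's example, reported by \citet{cpw2003isotropic}, gives $\mhom(2,3)\ge4$. \citet{efr2013} obtained $\mhom(k-1,k)\ge k+1$ for $k\ge3$ from regular simplices, and a superlinear count from products of triangles. For $k=4$ their construction gives five modes, as does adding a distant component to Duistermaat's example. We know of no larger published value. The bound $m(d,k)\ge\binom kd+k$ of \citet{aeh2020}, and its extensions by \citet{nguyen2026}, use unequal covariances.

\subsection{Existing upper bounds}
\label{subsec:upper}

Every Gaussian mixture has finitely many critical points. This was proved by \citet{wang2026} in the homoscedastic case, and in general by \citet[Theorem~1.1]{ar2026} and \citet{okuno2026finite}. In particular, every mode is a strict local maximizer, because a non-strict one would be a limit of other modes.

Quantitative bounds were derived from the fewnomial theory of \citet{khovanskii1991} by \citet{aeh2020} and improved by \citet{nguyen2026}. Together with finiteness, they show that $m(d,k)<\infty$ and that
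\[
\mhom(d,k)\le 2^{\binom{k-1}{2}}(2k)^{k-1}\qquad(k\ge2).
\]
For $k=3$ the right-hand side is $72$. \citet{okuno2026three} lowered it to $8$, and \citet{okahara2026} proved that $\mhom(d,3)=4$ for $d\ge2$. For $k=4$ the right-hand side is $4096$.

\section{Modes of Mixtures with More Than Three Components}
\label{sec:main}

We begin with the smallest open case.

\begin{theorem}
\label{theo:seven}
For every $d\ge3$, there is a mixture of four homoscedastic Gaussian densities on $\R^d$ with at least seven modes.
\end{theorem}

The second theorem compares the homoscedastic problem with the general one.

\begin{theorem}
\label{theo:reduction}
For all $d,k\ge1$,
\[
m(d,k)\le\mhom\Bigl(\frac{d(d+3)}2,\;k+11d^2\Bigr),
\qquad
\mprop(d,k)\le\mhom\bigl(d+1,\;k+11d^2\bigr).
\]
\end{theorem}

Since $\mhom\le m$, we immediately obtain the following.

\begin{corollary}
The following two statements are equivalent.
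\begin{enumerate}[(i)]
\item For every $d$ there is a constant $C$ such that $\mhom(d,k)\le Ck^C$ for all $k$.
\item For every $d$ there is a constant $C$ such that $m(d,k)\le Ck^C$ for all $k$.
\end{enumerate}
Moreover, if $\mhom(d,k)\le b(k)$ for all $d$ and $k$, then $m(d,k)\le b(k+11d^2)$ for all $d$ and $k$.
\end{corollary}

The reduction extends to the polynomial--exponential mixtures studied by \citet{ar2026}. These may have non-isolated modes, so we count only the strict ones.

\begin{theorem}
\label{theo:polynomial}
Let $h_1,\dots,h_k$ be real polynomials on $\R^d$ of degree at most $n$, where $n\ge2$, and put $N=\binom{d+n}{n}-1$. Then $\sum_je^{h_j}$ has at most $\mhom\bigl(N(N+3)/2,\,k+11N^2\bigr)$ strict local maximizers.
\end{theorem}

Section~\ref{subsec:tools} provides two elementary tools, and Section~\ref{subsec:seven} proves Theorem~\ref{theo:seven}. Section~\ref{subsec:ridge} constructs a mixture with a $d$-dimensional flat ridge. Section~\ref{subsec:reduction} uses it to prove Theorems~\ref{theo:reduction} and~\ref{theo:polynomial}.

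\subsection{Modes on a steep ridge}
\label{subsec:tools}

Let $\mathcal E$ be a finite-dimensional Euclidean space. We specify mixtures through their exponents.

\begin{lemma}
\label{lem:form}
Let $Q$ be a quadratic polynomial on $\mathcal E$ with positive definite Hessian $M$, and let $\ell_1,\dots,\ell_k$ be affine functions. Then $e^{-Q}\sum_je^{\ell_j}$ is a positive multiple of a homoscedastic Gaussian mixture with at most $k$ components.
\end{lemma}

\begin{proof}
Completing the square shows that each $e^{\ell_j-Q}$ is a positive multiple of a Gaussian density with covariance $M^{-1}$.
\end{proof}

Let $R:\mathcal E\to\R$ be continuous and let $\Gamma\subset\mathcal E$ be closed. We call a compact set $C\subset\mathcal E$ a \emph{trap for $R$ on $\Gamma$} if $C$ meets $\Gamma$ and
\[
\max_{\Gamma\cap C}R>\sup_{\Gamma\cap\partial C}R,
\]
where $\sup\emptyset=-\infty$. When $\Gamma=\mathcal E$, we simply say a trap for $R$. A trap for $R$ has a local maximizer of $R$ in its interior. Conversely, every sufficiently small closed ball around a strict local maximizer of $R|_\Gamma$ is a trap for $R$ on $\Gamma$. The next lemma is the usual convergence argument for penalty methods.

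\begin{lemma}
\label{lem:trap}
Let $K,R:\mathcal E\to\R$ be continuous, with $K\ge0$, and put $\Gamma=\{K=0\}$. Let $F_\delta$ be continuous functions and $\lambda_\delta$ positive numbers such that, as $\delta\downarrow0$,
\[
\lambda_\delta\to\infty
\qquad\text{and}\qquad
F_\delta+\lambda_\delta K\to R\quad\text{uniformly on compact sets.}
\]
Then every trap for $R$ on $\Gamma$ is a trap for $F_\delta$ for all sufficiently small $\delta$.
\end{lemma}

\begin{proof}
Let $C$ be a trap for $R$ on $\Gamma$. Choose $z_\star\in\Gamma\cap C$ and $a\in\R$ with $R(z_\star)>a>\sup_{\Gamma\cap\partial C}R$. The compact set $A=\{z\in\partial C\mid R(z)\ge a\}$ does not meet $\Gamma$. Hence $K$ is bounded away from zero on $A$, and $F_\delta\to-\infty$ uniformly on $A$. On $\partial C\setminus A$ we have $F_\delta\le a+o(1)$ uniformly. Since $F_\delta(z_\star)\to R(z_\star)>a$, the assertion follows.
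\end{proof}

All $O$-terms below refer to $\delta\downarrow0$ and are uniform on compact sets of the rescaled variables, which are written in capital letters.

\subsection{Seven modes from four components}
\label{subsec:seven}

It suffices to prove Theorem~\ref{theo:seven} for $d=3$.

\paragraph{Strategy:}
Step~1 defines a family of four-component mixtures. Step~2 shows that the fourth-order part of the log-density is minus a sum of two squares, whose common zero set is a curve lying over a hyperbola. Step~3 computes the sixth-order part along this curve, and Step~4 finds seven local maximizers of it.

\begin{itemize}
\item \textbf{Step 1.} Define the quadratic polynomials
\begin{align*}
q(U,V,Z)&=\frac{12528\,Z^2-2016\,Z(U-V)-2423\,(U+V)^2+11928\,(U+V)}{360},\\
Q_\delta(u,v,z)&=\frac{u^2+v^2}{4}+2z^2-\frac{\delta^2uv}{6}+\frac{\delta^4}{12}
-\delta^6q\Bigl(\frac u\delta,\frac v\delta,\frac z{\delta^2}\Bigr),
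\end{align*}
and put
\begin{equation}
\label{eq:g}
g_\delta(u,v,z)=e^{-Q_\delta(u,v,z)}\;\frac{e^{z+u}+e^{z-u}+e^{-z+v}+e^{-z-v}}{4}.
\end{equation}
The Hessian of $Q_\delta$ tends to $\operatorname{diag}(1/2,1/2,4)$ as $\delta\downarrow0$. By Lemma~\ref{lem:form}, for small $\delta$ the function $g_\delta$ is a positive multiple of a mixture of four homoscedastic Gaussian densities.

\item \textbf{Step 2.} Taylor expansion gives
\begin{equation}
\label{eq:expansion}
\log g_\delta(\delta U,\delta V,\delta^2Z)=-\delta^4K+\delta^6(R_0+q)+O(\delta^8),
\end{equation}
where
\begin{align*}
K&=\frac32\Bigl(Z-\frac{U^2-V^2}{12}\Bigr)^2+\frac{(UV-1)^2}{12},\\
R_0&=\frac{U^6+V^6}{90}-\Bigl(Z+\frac{U^2-V^2}{4}\Bigr)\frac{U^4-V^4}{24}.
\end{align*}
The calculation is written out in Appendix~\ref{app:expansion}. The zero set of $K$ is the curve
\[
\Gamma=\Bigl\{\Bigl(U,\;U^{-1},\;\frac{U^2-U^{-2}}{12}\Bigr)\;\Big|\;U\ne0\Bigr\}.
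\]

\item \textbf{Step 3.} On $\Gamma$, put $s=U+V$ and $p=U^2+V^2=s^2-2$. Then $U^6+V^6=p^3-3p$ and $(U^2-V^2)^2=p^2-4$. Since $Z+(U^2-V^2)/4=(U^2-V^2)/3$ on $\Gamma$, we obtain
\[
R_0=\frac{p^3-3p}{90}-\frac{p^3-4p}{72}=\frac{-p^3+8p}{360}=\frac{-s^6+6s^4-4s^2-8}{360}.
\]
We also have $144Z^2=s^4-4s^2$ and $12Z(U-V)=s^3-4s$ on $\Gamma$. Therefore
\[
360\,q=87(s^4-4s^2)-168(s^3-4s)-2423s^2+11928s.
\]
It follows that $R_0+q=r(s)$ on $\Gamma$, where
\[
r(s)=\frac{-s^6+93s^4-168s^3-2775s^2+12600s-8}{360}.
\]
The coefficients of $q$ were chosen so that
\begin{equation}
\label{eq:rprime}
r'(s)=-\frac1{60}(s+7)(s+5)(s-3)(s-4)(s-5).
\end{equation}

\item \textbf{Step 4.} By \eqref{eq:rprime}, $r$ has strict local maxima at $s=-7$, $3$ and $5$. The map $U\mapsto s=U+1/U$ takes each of these values at two points, and its derivative is nonzero there. This gives six strict local maximizers of $R_0+q$ on $\Gamma$.

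The seventh is at $U=-1$, where $s=-2$. For all other $U$ near $-1$ we have $-5<s<-2$. Since $r'>0$ on $(-5,3)$, it follows that $r(s)<r(-2)$ at these points.
\end{itemize}

Choose seven disjoint small closed balls around these points. They are traps for $R_0+q$ on $\Gamma$. By \eqref{eq:expansion}, Lemma~\ref{lem:trap} applies to $F_\delta=\delta^{-6}\log g_\delta(\delta U,\delta V,\delta^2Z)$ with $\lambda_\delta=\delta^{-2}$. Thus, for all sufficiently small $\delta$, each ball contains a local maximizer of $F_\delta$, and $g_\delta$ has at least seven modes. This proves Theorem~\ref{theo:seven}. \qed

\medskip
Traps survive small perturbations, so all mixtures with parameters sufficiently close to those of such a $g_\delta$ also have at least seven modes. As $\delta\downarrow0$, the weights tend to $1/4$ and the whitened centers tend to
\[
(\pm\sqrt2,\,0,\,1/2),\qquad(0,\,\pm\sqrt2,\,-1/2).
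\]
These are the vertices of a regular tetrahedron compressed by a factor of two along one axis. After a linear change of variables, the negative logarithm of the limiting function is the mean-field free energy of the Ashkin--Teller model at particular couplings. The mean-field phase diagram of that model was studied by \citet{ditzian1980}.

\subsection{A flat ridge of arbitrary dimension}
\label{subsec:ridge}

We first need a distribution with few atoms whose fourth moments are slightly smaller than the Gaussian ones. The construction is a classical degree-five cubature rule on the sphere \citep{stroud1971}, with an atom added at the origin. Its cube vertices are thinned by the four-wise independent signs of \citet{abi1986}, as in \citet{victoir2004} and \citet{kuperberg2006}. We include the short verification. Put
\[
\tau=\frac{d+1}{d+2}.
\]

\begin{lemma}
\label{lem:design}
There is a random vector $\xi$ in $\R^d$, taking at most $11d^2$ values and having the same law as $-\xi$, such that
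\[
\E\langle\xi,x\rangle^2=\|x\|^2,\qquad \E\langle\xi,x\rangle^4=3\tau\|x\|^4\qquad(x\in\R^d).
\]
\end{lemma}

\begin{proof}
Let $\mathbb F$ be a field of characteristic two with $d<|\mathbb F|\le2d$, and let $\alpha_1,\dots,\alpha_d\in\mathbb F$ be distinct. Choose $a,b\in\mathbb F$ and $c\in\mathbb F_2$ independently and uniformly, and set
\[
\sigma_i=(-1)^{c+\operatorname{Tr}(a\alpha_i+b\alpha_i^3)},
\]
where $\operatorname{Tr}:\mathbb F\to\mathbb F_2$ is the field trace. The vector $\sigma$ is symmetric and takes at most $8d^2$ values.

A product $\prod_{i\in J}\sigma_i$ has mean zero unless $\sum_{i\in J}\alpha_i=\sum_{i\in J}\alpha_i^3=0$. These equations fail for $|J|=2$. They also fail for $|J|=4$, because
\[
\alpha^3+\beta^3+\gamma^3+(\alpha+\beta+\gamma)^3=(\alpha+\beta)(\alpha+\gamma)(\beta+\gamma)\ne0
\]
for distinct $\alpha,\beta,\gamma\in\mathbb F$. Hence $\E\langle\sigma,x\rangle^2=\|x\|^2$ and $\E\langle\sigma,x\rangle^4=3\|x\|^4-2\sum_ix_i^4$.

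Let $\omega$ be uniform on the signed coordinate vectors with probability $2/(d+2)$, and equal to $\sigma/\sqrt d$ otherwise. Then $\E\langle\omega,x\rangle^2=\|x\|^2/d$, and
\[
\E\langle\omega,x\rangle^4=\frac{2\sum_ix_i^4}{d(d+2)}+\frac{3\|x\|^4-2\sum_ix_i^4}{d(d+2)}=\frac{3\|x\|^4}{d(d+2)}.
\]
Finally, let $\xi=\sqrt{d+1}\,\omega$ with probability $d/(d+1)$, and $\xi=0$ otherwise. It has the stated moments and takes at most $8d^2+2d+1\le11d^2$ values.
\end{proof}

Let $\Sym$ be the space of real symmetric $d\times d$ matrices, with $\langle A,B\rangle=\tr(AB)$. For $B\in\Sym$, put $\eta_B=\xi^\top B\xi-\tr B$, which has mean zero. Polarizing the fourth moment in Lemma~\ref{lem:design} gives $\E[(\xi^\top A\xi)(\xi^\top B\xi)]=\tau\,(2\langle A,B\rangle+\tr A\tr B)$. Therefore
\begin{equation}
\label{eq:T}
\E[\eta_A\eta_B]=\langle A,TB\rangle,\qquad TB:=2\tau B-(1-\tau)(\tr B)I.
\end{equation}
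The self-adjoint operator $T$ fixes $I$ and multiplies traceless matrices by $2\tau$, so it is positive definite.

Let $\mathcal A$ be either $\Sym$ or the line $\R I$, and let $\Pi$ be the orthogonal projection onto $\mathcal A$. Put $\theta=d+2$ in the first case and $\theta=(d+2)/d$ in the second. In both cases $T\mathcal A=\mathcal A$ and
\begin{equation}
\label{eq:theta}
\|\Pi(XX^\top)\|^2=\frac{\theta}{d+2}\|X\|^4\qquad(X\in\R^d).
\end{equation}
On $\mathcal E=\R^d\times\mathcal A$, define
\[
S(x,y)=\E\exp\bigl(\langle\xi,x\rangle+\eta_y\bigr),\qquad
Q(x,y)=\frac{\|x\|^2+\langle y,Ty\rangle+\theta\|Ty\|^2}{2}.
\]
The form $Q$ is positive definite, and $S$ is a sum of at most $11d^2$ exponentials of affine functions.

\begin{lemma}
\label{lem:flat}
We have $(\log S-Q)(\delta X,\delta^2Y)=-\delta^4K(X,Y)+O(\delta^6)$, where
\[
K(X,Y)=\frac1{8\theta}\bigl\|2\theta\,TY-\Pi(XX^\top)\bigr\|^2.
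\]
\end{lemma}

\begin{proof}
By the symmetry of $\xi$, the function $S(\delta X,\delta^2Y)$ is even in $\delta$. Lemma~\ref{lem:design} and \eqref{eq:T} give
\begin{align*}
S(\delta X,\delta^2Y)
&=1+\frac{\delta^2}2\|X\|^2+\delta^4\,\E\Bigl[\frac{\langle\xi,X\rangle^4}{24}+\frac{\langle\xi,X\rangle^2\eta_Y}{2}+\frac{\eta_Y^2}{2}\Bigr]+O(\delta^6)\\
&=1+\frac{\delta^2}2\|X\|^2+\delta^4\Bigl[\frac{\tau\|X\|^4}{8}+\frac{\langle XX^\top,TY\rangle}{2}+\frac{\langle Y,TY\rangle}{2}\Bigr]+O(\delta^6).
\end{align*}
Taking the logarithm subtracts $\|X\|^4/8$ from the coefficient of $\delta^4$. After $Q$ is subtracted, the term of order $\delta^2$ cancels and the coefficient of $\delta^4$ becomes
\[
-\frac{\|X\|^4}{8(d+2)}+\frac{\langle XX^\top,TY\rangle}{2}-\frac{\theta\|TY\|^2}{2}.
\]
Since $TY\in\mathcal A$, this equals $-K(X,Y)$ by \eqref{eq:theta}.
\end{proof}

The ridge $\{K=0\}$ is a graph over $\R^d$ on which every quadratic form $X^\top AX$ with $A\in\mathcal A$ is a \emph{linear} function of $Y$. Such liftings are the standard linearization device of computational geometry \citep{yao1985}. Lemma~\ref{lem:flat} realizes the lifting as a flat ridge of a homoscedastic mixture.

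\subsection{Reproducing a general mixture on the ridge}
\label{subsec:reduction}

Both remaining theorems follow from the next lemma.

\begin{lemma}
\label{lem:transfer}
Let $h=P+\sum_{j=1}^ke^{h_j}$ on $\R^d$, where $h_j(X)=X^\top A_jX+a_j(X)$ with $A_j\in\mathcal A$ and $a_j$ affine. Suppose either that $P=0$, or that $\mathcal A=\Sym$ and $P$ is a polynomial of degree at most four. If $h$ has $\nu$ pairwise disjoint traps, then
\[
\nu\le\mhom(d+\dim\mathcal A,\;k+11d^2).
\]
\end{lemma}

\begin{proof}
Let $K$ be as in Lemma~\ref{lem:flat}, and let $\Gamma=\{K=0\}$. The affine function
\[
\ell_j(X,Y)=2\theta\langle A_j,TY\rangle+a_j(X)
\]
equals $h_j(X)$ on $\Gamma$. If $\mathcal A=\Sym$, every product of two coordinates of $X$ is a linear function of $Y$ on $\Gamma$. Hence some polynomial $\widetilde P(X,Y)$ of degree at most two equals $P(X)$ on $\Gamma$. If $P=0$, take $\widetilde P=0$. In either case,
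\[
R:=\widetilde P+\sum_je^{\ell_j}\quad\text{satisfies}\quad R(X,Y)=h(X)\text{ on }\Gamma.
\]

Define
\[
G_\delta(x,y)=\exp\Bigl\{-Q(x,y)+\delta^5\widetilde P\Bigl(\frac x\delta,\frac y{\delta^2}\Bigr)\Bigr\}
\Bigl[S(x,y)+\delta^5\sum_{j=1}^k\exp\ell_j\Bigl(\frac x\delta,\frac y{\delta^2}\Bigr)\Bigr].
\]
Every coefficient of the quadratic polynomial $\delta^5\widetilde P(x/\delta,y/\delta^2)$ is $O(\delta)$. By Lemma~\ref{lem:form}, for small $\delta$ the function $G_\delta$ is a positive multiple of a homoscedastic mixture on $\mathcal E$ with at most $k+11d^2$ components. Since $S(\delta X,\delta^2Y)=1+O(\delta^2)$, Lemma~\ref{lem:flat} yields
\begin{equation}
\label{eq:transfer}
F_\delta(X,Y):=\delta^{-5}\log G_\delta(\delta X,\delta^2Y)=-\delta^{-1}K(X,Y)+R(X,Y)+O(\delta).
\end{equation}

The map $(X,Y)\mapsto\bigl(X,\,2\theta TY-\Pi(XX^\top)\bigr)$ is a homeomorphism of $\mathcal E$ that sends $\Gamma$ onto $\R^d\times\{0\}$. Given a trap $C$ for $h$, let $\widehat C$ be the preimage of $C\times\{B\in\mathcal A\mid\|B\|\le1\}$. The sets $\Gamma\cap\widehat C$ and $\Gamma\cap\partial\widehat C$ are the parts of $\Gamma$ lying over $C$ and $\partial C$, respectively. Thus $\widehat C$ is a trap for $R$ on $\Gamma$, and disjoint sets $C$ give disjoint sets $\widehat C$. By \eqref{eq:transfer} and Lemma~\ref{lem:trap}, $F_\delta$ has $\nu$ disjoint traps for small $\delta$. Hence $G_\delta$ has at least $\nu$ modes.
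\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:reduction}]
Let $f$ be a Gaussian mixture with at most $k$ components, and discard those of weight zero. By Section~\ref{subsec:upper}, its modes are finite in number and strict, so they lie in pairwise disjoint traps. Lemma~\ref{lem:transfer} with $h=f$, $P=0$ and $\mathcal A=\Sym$ gives the first inequality, since $d+\dim\Sym=d(d+3)/2$.

If the covariance matrices are proportional, a linear change of variables makes all of them multiples of $I$. We may then take $\mathcal A=\R I$, which gives the second inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:polynomial}]
Index the coordinates $t_\alpha$ of $\R^N$ by the multi-indices with $1\le|\alpha|\le n$, and let $e_1,\dots,e_d$ be the unit multi-indices. The quartic polynomial
\[
L(t)=\sum_{1\le|\alpha|<n}\;\sum_{i=1}^d(t_{\alpha+e_i}-t_\alpha t_{e_i})^2
\]
vanishes exactly on the graph $\{(x^\alpha)_\alpha\mid x\in\R^d\}$. There are affine functions $a_j(t)$ that equal $h_j(x)$ on this graph. If $\sum_je^{h_j}$ has $\nu$ distinct strict local maximizers, Lemma~\ref{lem:trap} shows that $-\lambda L+\sum_je^{a_j}$ has $\nu$ disjoint traps for some $\lambda>0$. Now apply Lemma~\ref{lem:transfer} in dimension $N$, with $\mathcal A=\mathrm{Sym}_N$, $P=-\lambda L$ and $A_j=0$.
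\end{proof}

A flat ridge like that of Lemma~\ref{lem:flat} requires order $d^2$ components. To see this, let $g$ be a mixture of $k$ components with covariance $I$. Suppose that $\log g(\delta X)=\log g(0)-\delta^4K(X)+o(\delta^4)$, with $K\ge0$, on a $d$-dimensional subspace. On that subspace,
\[
g(x)=g(0)\,e^{-\|x\|^2/2}\sum_j\rho_je^{\langle\zeta_j,x\rangle},
\]
where $\rho$ is a probability vector and the $\zeta_j$ are the projected centers. Comparing cumulants gives $\sum_j\rho_j\|\zeta_j\|^2=d$ and $\sum_j\rho_j\langle\zeta_j,X\rangle^4\le3\|X\|^4$. The choice $X=\zeta_j$ shows that $\rho_j\|\zeta_j\|^4\le3$, and therefore $d^2\le\sum_j\rho_j\|\zeta_j\|^4\le3k$. This limits the present method; it does not show that Theorem~\ref{theo:reduction} is optimal.

\section{Conclusion}
\label{sec:conclusion}

Three homoscedastic Gaussian components allow one extra mode, whereas four allow at least three extra modes in dimension three or more. For many components, a common covariance is a weak restriction: every mixture on $\R^d$ can be matched by a homoscedastic one in dimension $d(d+3)/2$ with at most $11d^2$ further components. In particular, the existence of polynomial mode bounds in all fixed dimensions can be decided within the homoscedastic class. We have not decided it here, and we do not know how far the dimension $d(d+3)/2$ can be lowered.

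\medskip\noindent
\textbf{Conjecture:} We have not determined the exact maximum for four components. The bounds are now $7\le\mhom(d,4)\le4096$ for $d\ge3$, and we conjecture that the value is $7$. Our evidence is limited to the construction above, in which no other quadratic polynomial $q$ does better. Indeed, for any such $q$, the restriction of $R_0+q$ to $\Gamma$ is a Laurent polynomial in $U$ with at most $12$ critical points, so it has at most seven local maximizers on the two branches together. The planar value $\mhom(2,4)$ is also open.

\appendix

\section{Derivation of the expansion (\ref{eq:expansion})}
\label{app:expansion}

Put $a=\log\cosh u$ and $b=\log\cosh v$. The logarithm of the second factor in \eqref{eq:g} is
\[
\log\frac{e^{z+a}+e^{-z+b}}2=\frac{a+b}2+\log\cosh\Bigl(z+\frac{a-b}2\Bigr).
\]
Substitute $(u,v,z)=(\delta U,\delta V,\delta^2Z)$, and write $D=U^2-V^2$ and $W=Z+D/4$. From $\log\cosh t=t^2/2-t^4/12+t^6/45+O(t^8)$ we obtain
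\begin{align*}
\frac{a+b}2&=\delta^2\,\frac{U^2+V^2}4-\delta^4\,\frac{U^4+V^4}{24}+\delta^6\,\frac{U^6+V^6}{90}+O(\delta^8),\\
z+\frac{a-b}2&=\delta^2W-\delta^4\,\frac{U^4-V^4}{24}+O(\delta^6),\\
\log\cosh\Bigl(z+\frac{a-b}2\Bigr)&=\delta^4\,\frac{W^2}2-\delta^6\,\frac{W(U^4-V^4)}{24}+O(\delta^8).
\end{align*}
On the other hand,
\[
Q_\delta=\delta^2\,\frac{U^2+V^2}4+\delta^4\Bigl(2Z^2-\frac{UV}6+\frac1{12}\Bigr)-\delta^6q(U,V,Z).
\]
In $\log g_\delta$, the terms of order $\delta^2$ cancel and the coefficient of $\delta^6$ is $R_0+q$. Since $U^4+V^4=D^2+2U^2V^2$, the coefficient of $\delta^4$ is
\[
\frac{W^2}2-\frac{D^2}{24}-2Z^2-\frac{(UV-1)^2}{12}
=-\frac32Z^2+\frac{ZD}4-\frac{D^2}{96}-\frac{(UV-1)^2}{12}=-K.
\]
This proves \eqref{eq:expansion}. \qed

\end{document}
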